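# Learning rotations with less regret

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online learning of a rotation of $\mathbb R^n$ from $T$ pairs of unit vectors. Hazan, Kale and Warmuth obtained expected regret $\sqrt{nT}$ in $O(n^2)$ time per trial. We show that the minimax regret is at most $\sqrt{(n-1/2)T}$ for all $n$ and $T$, and we attain this bound to within an additive 1 in $O(n^2)$ time per trial. In three dimensions we reduce the regret to $\sqrt{20T/9}$. We also prove a lower bound of $\sqrt{(n-1+\delta)T}$ for all $n\ge3$ and large $T$, where $\delta>0$ is an absolute constant. Thus the minimax regret lies $\Theta(\sqrt{T/n})$ below $\sqrt{nT}$ for large $T$, and the formula $\sqrt{(n-1)T}$, which is exact in the plane, fails in every higher dimension.

**Keywords** Rotations · Online learning · Minimax regret · Determinant · Lazy projections

## 1 Introduction

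Estimating a rotation from its action on a set of vectors is a basic task in attitude control, vision and robotics. Smith and Warmuth (2008) asked for an online algorithm for it. Hazan et al. (2016) gave one, based on gradient descent (GD) with lazy projections. Their main theorem bounds its expected regret by $\sqrt{nT}$, and they proved a lower bound of roughly $\sqrt{nT/2}$.

Kotłowski and Warmuth (2011) showed that the minimax regret is $\sqrt T$ when $n=2$, and left higher dimensions open. Later work has made the bounds depend on the data. Nie (2015) obtained regret $O(\sqrt{nL}+n)$ when the best rotation has loss at most $L$, and Jiang et al. (2026) give adaptive algorithms for the spectral norm ball. To our knowledge, $\sqrt{nT}$ has remained the best worst-case bound for general $n$. For $n=3$, one can represent rotations by $4\times4$ density matrices (see Saunderson et al. 2015) and run Matrix Hedge (Warmuth and Kuzmin 2011). This gives $\sqrt{2T\ln4}\approx1.665\sqrt T$.

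In this paper we improve the main theorem of Hazan et al. in every dimension, and we show that the size of the improvement is optimal within a constant factor. Writing $\mathcal V_n(T)$ for the minimax regret, we prove
$$\sqrt{(n-1+\delta)T}\ \le\ \mathcal V_n(T)\ \le\ \sqrt{(n-\tfrac12)T}.$$
The upper bound always holds. The lower bound holds for $n\ge3$ and $T\ge Cn^2$, where $C$ is an absolute constant. For $n=3$ we obtain the stronger upper bound $\sqrt{20T/9}\approx1.491\sqrt T$. We do not determine the exact value of the game.

### 1.1 Technical contributions

The usual analysis of GD discards the squared distance between the final parameter matrix and the comparator. Our gain comes from this term, since rank-one updates have difficulty staying close to the rotation group. We measure the difficulty with the function
$$\Gamma(W)=\det(W)\,e^{(n-\|W\|_F^2)/2}.$$
It controls the distance from $W$ to the rotations, and it obeys a dimension-free differential inequality along rank-one lines. Adding a multiple of its gradient to the GD prediction turns these two facts into a smaller regret.

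The differential inequality is strongest when $W$ has spectral norm at most one, which is expensive to enforce. However, in suitable bases a rank-one update changes only a $2\times2$ diagonal block of a block triangular matrix. Projecting this block is enough, and takes $O(n^2)$ time.

### 1.2 Outline of paper

Section 2 states the problem. Section 3 contains the algorithm, the main theorem and the lower bounds. Section 4 treats three dimensions, and Sect. 5 lists open problems. "Appendix 1" proves two inequalities for $\Gamma$, and "Appendix 2" gives the implementation.

### 1.3 Historical note

Lazy projections and the Frobenius norm part of our analysis are due to Hazan et al. (2016). Designing an algorithm from a potential with restricted concavity is the Burkholder method of Foster et al. (2018). That the determinant is affine on rank-one lines is a standard tool in nonlinear elasticity (Ball 1977), where it has been applied to the distance from $\mathcal{SO}(2)$ (see Martin et al. 2015). Lemma 1 is a variant of the constraint-set reductions of Cutkosky and Orabona (2018) and Cutkosky (2020). The pair moves in our lower bounds adapt the orthogonal adversary of Abernethy et al. (2008).

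## 2 Preliminaries and problem statement

### 2.1 Notation

Throughout, $n\ge2$ and $\mathcal{SO}(n)$ is the group of rotation matrices. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $a_+=\max(a,0)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. A *plane* is a two-dimensional subspace. The cofactor matrix is the gradient of the determinant, and
$$\det(W+r\,yx^\top)=\det W+r\,y^\top\operatorname{cof}(W)\,x.\tag{1}$$

A matrix has *diagonal form* $(\sigma_1,\dots,\sigma_n)$ if it equals $U\operatorname{diag}(\sigma)V^\top$ with $U,V\in\mathcal{SO}(n)$. One can always arrange that $\sigma_1\ge\dots\ge\sigma_{n-1}\ge|\sigma_n|$. In that case we speak of a *signed SVD* and of *signed singular values*.

### 2.2 The online problem

In trial $t=1,\dots,T$ the learner receives a unit vector $x_t$ and predicts a random unit vector $\hat y_t$. It then sees a unit vector $y_t$ and incurs loss $\frac12\|\hat y_t-y_t\|^2=1-y_t^\top\hat y_t$. With $\bar z_t=\mathrm E[\hat y_t]$, the expected regret is
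$$\mathrm{Regret}_T=\max_{R\in\mathcal{SO}(n)}\sum_{t=1}^Ty_t^\top(Rx_t-\bar z_t).\tag{2}$$
Every mean in the unit ball is available. If $\bar z=au$ with $\|u\|=1$ and $0\le a\le1$, predict $\pm u$ with probability $(1\pm a)/2$.

The minimax regret $\mathcal V_n(T)$ is the infimum over algorithms of the supremum of (2) over example sequences. As in Hazan et al. (2016), the algorithm knows $T$. Running times count operations on real numbers, including elementary functions.

### 2.3 The offline problem

Let $h(S)=\max_{R\in\mathcal{SO}(n)}\langle R,S\rangle$. If $S=U\operatorname{diag}(\sigma)V^\top$ is a signed SVD, the maximum is attained at $UV^\top$ (Hazan et al. 2016, Lemma 2). Therefore
$$h(S)=\sum_i\sigma_i\ge0,\qquad \min_{R\in\mathcal{SO}(n)}\|S-R\|_F^2=\sum_i(1-\sigma_i)^2.\tag{3}$$

## 3 The randomized algorithm and main theorem

### 3.1 The algorithm

Let $\phi(s)=se^{(1-s^2)/2}$. This function is odd, increases on $[-1,1]$, and satisfies $|\phi|\le\phi(1)=1$. For a $k\times k$ matrix $W$ with diagonal form $\sigma$, put
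$$\Gamma(W)=\det(W)\,e^{(k-\|W\|_F^2)/2}=\prod_{i=1}^k\phi(\sigma_i)\in[-1,1].$$
Its gradient is $e^{(k-\|W\|_F^2)/2}(\operatorname{cof}(W)-\det(W)\,W)$. With $b_*=1-1/\sqrt2$, define the positive constants
$$\gamma=\phi(b_*)=0.4626\ldots,\qquad \mu=\frac{2(1-b_*)}{\phi'(b_*)}=0.9793\ldots,\qquad \omega^2=\frac{8(3-\sqrt2)}7=1.8123\ldots$$

**Algorithm 1** Determinant GD

Set $W_0=0$ and $\eta=\sqrt{(n-1/2)/T}$. For $0\le t\le T$, let $\mu_t=\mu\cos^{T-t}(\omega\eta)$ if $\eta\le1/4$, and $\mu_t=0$ otherwise. In trial $t$:

1. Receive $x_t$ and compute $z_t=\big(W_{t-1}+\mu_t\frac{\sin\omega\eta}{2\omega\eta}\nabla\Gamma(W_{t-1})\big)x_t$.
2. Predict with mean $\bar z_t=z_t/\max(1,\|z_t\|)$, and receive $y_t$.
3. If $\|z_t\|>1$ and $y_t^\top z_t>0$, let $\tilde y_t=y_t-2(y_t^\top\bar z_t)\bar z_t$. Otherwise let $\tilde y_t=y_t$.
4. Find planes $\mathcal X\ni x_t$ and $\mathcal Y\ni\tilde y_t$ with $W_{t-1}\mathcal X\subseteq\mathcal Y$.
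5. Let $W_t^m=W_{t-1}+\eta\,\tilde y_tx_t^\top$. Let $s_1u_1v_1^\top+s_2u_2v_2^\top$, with $s_1\ge s_2\ge0$, be an SVD of its restriction $\mathcal X\to\mathcal Y$.
6. Update $W_t=W_t^m-\sum_{i=1}^2\nu_iu_iv_i^\top$, where $\nu_i=(s_i-1)_+$.

"Appendix 2" shows that the planes exist and that a trial takes $O(n^2)$ time. The reflection in Step 3 lets us analyze the algorithm as if it could predict $z_t$ itself.

**Lemma 1** *The vector $\tilde y_t$ has unit length, and $y_t^\top(r-\bar z_t)\le\tilde y_t^\top(r-z_t)$ for every unit vector $r$.*

*Proof* Reflections preserve length. We drop the index $t$. If $\|z\|\le1$, the two sides agree. If $\|z\|>1$, put $c=(y^\top\bar z)_+$, so that $\tilde y=y-2c\bar z$ and $\tilde y^\top\bar z\le0$. Then
$$\tilde y^\top(r-z)\ge\tilde y^\top(r-\bar z)=y^\top(r-\bar z)+2c(1-\bar z^\top r)\ge y^\top(r-\bar z).\qquad\square$$

The planes reduce the behavior of $\Gamma$ during a trial to two dimensions.

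**Lemma 2** *Let $\mathcal X,\mathcal Y$ be planes with $W\mathcal X\subseteq\mathcal Y$. There are orthonormal bases of the planes and a number $\lambda\in[0,1]$ such that $\Gamma(M)=\lambda\,\Gamma(M|_{\mathcal X})$ for every $M$ that maps $\mathcal X$ into $\mathcal Y$ and agrees with $W$ on $\mathcal X^\perp$. Here $M|_{\mathcal X}$ is the $2\times2$ matrix of the restriction.*

*Proof* In orthonormal bases adapted to $\mathcal X$ and $\mathcal Y$ we have $M=\begin{pmatrix}M|_{\mathcal X}&B\\0&C\end{pmatrix}$, where $B$ and $C$ do not depend on $M$. The identity holds with $\lambda=\pm\Gamma(C)e^{-\|B\|_F^2/2}$, the sign being determined by the orientations of the bases. (For $n=2$ this reads $\lambda=\pm1$.) If $\lambda<0$, negate one basis vector of $\mathcal X$. □

The projection may increase $\Gamma$, but the Pythagorean inequality pays for the increase.

**Lemma 3** *For every rotation $R$, Step 6 satisfies*
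$$\|W_t-R\|_F^2\le\|W_t^m-R\|_F^2-(\nu_1^2+\nu_2^2),\qquad \Gamma(W_t)\le\Gamma(W_t^m)+(\nu_1^2+\nu_2^2).$$

*Proof* The first claim follows by expanding the square, since
$$\langle W_t^m-W_t,\,W_t-R\rangle=\sum_i\nu_i(1-u_i^\top Rv_i)\ge0.$$
By Lemma 2, $\Gamma(W_t^m)=\Gamma(W_t)\,\phi(1+\nu_1)\phi(1+\nu_2)$. For $\nu\ge0$, the inequality $\ln(1+\nu)\ge\nu-\nu^2/2$ gives $e^{-\nu^2}\le\phi(1+\nu)\le1$. The second claim follows because $\Gamma(W_t)\le1$. □

### 3.2 Analysis and main theorem

We need two inequalities, which are proved in "Appendix 1".

**Lemma 4** *For every $2\times2$ matrix $A$ and all unit vectors $x,y\in\mathbb R^2$,*
$$\frac{d^2}{dr^2}\Gamma(A+r\,yx^\top)\Big|_{r=0}+\omega^2\Gamma(A)\ \le\ \omega^2\gamma+3(\|A\|_2-1)_+.$$

**Lemma 5** *For every $n\times n$ matrix $W$ and every rotation $R$,*
$$\|W-R\|_F^2+\mu(\Gamma(W)-\gamma)\ge\tfrac12.$$

**Theorem 1** *Algorithm 1 takes $O(n^2)$ time per trial, and on every sequence of $T$ examples*
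$$\mathrm{Regret}_T\le\sqrt{(n-\tfrac12)T}+1.$$
*This bound is smaller than $\sqrt{nT}$ whenever $T\ge16n$.*

*Proof* Let $R$ be the best rotation, and define
$$\Phi_t=\|W_t-R\|_F^2+\mu_t(\Gamma(W_t)-\gamma).$$
Fix a trial. Put $H=\tilde y_tx_t^\top$, $A(r)=(W_{t-1}+rH)|_{\mathcal X}$ and $\psi(r)=\Gamma(W_{t-1}+rH)-\gamma$. The right side of Lemma 4 is positive and $0\le\lambda\le1$, so Lemma 2 gives
$$\psi''(r)+\omega^2\psi(r)\le3(\|A(r)\|_2-1)_+.\tag{4}$$
For $0\le r\le\eta$, this is at most $3(\nu_1+\eta-r)$ by the triangle inequality. If $\eta\le1/4$, variation of constants yields
$$\begin{aligned}\psi(\eta)&=\psi(0)\cos\omega\eta+\psi'(0)\frac{\sin\omega\eta}\omega+\int_0^\eta\frac{\sin\omega(\eta-r)}\omega\big(\psi''(r)+\omega^2\psi(r)\big)\,dr\\&\le\psi(0)\cos\omega\eta+\psi'(0)\frac{\sin\omega\eta}\omega+\tfrac32\nu_1\eta^2+\eta^3.\end{aligned}$$
Multiply this by $\mu_t$, after which it holds trivially for $\eta>1/4$ as well. Then add the identity
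$$\|W_t^m-R\|_F^2=\|W_{t-1}-R\|_F^2+2\eta\,\tilde y_t^\top(W_{t-1}-R)x_t+\eta^2.$$
By Lemma 3, the relation $\mu_{t-1}=\mu_t\cos\omega\eta$ and the definition of $z_t$,
$$\Phi_t-\Phi_{t-1}\le2\eta\,\tilde y_t^\top(z_t-Rx_t)+\eta^2+e_t,\tag{5}$$
where
$$e_t=\mu_t\eta^3+\tfrac32\mu_t\eta^2\nu_1-(1-\mu_t)\nu_1^2\ \le\ \mu_t\eta^3+\frac{9\eta^4}{16}\cdot\frac{\mu_t^2}{1-\mu_t}.$$
Summing (5), and using Lemma 1 and $\Phi_0\le n$, we obtain
$$\mathrm{Regret}_T\le\frac{n-\Phi_T+\eta^2T}{2\eta}+\frac1{2\eta}\sum_te_t.\tag{6}$$

If $\eta>1/4$, then $e_t\le0$ and $\Phi_T\ge0$. So (6) is at most $\sqrt{(n-1/2)T}+1/(4\eta)$, as required.

If $\eta\le1/4$, then $\Phi_T\ge1/2$ by Lemma 5, and the first term of (6) is at most $\sqrt{(n-1/2)T}$. For the second term, we have $\mu<0.98$ and $\cos\omega\eta\le1-0.897\eta^2$. Hence $\sum_t\mu_t\le1.1/\eta^2$ and $\mu_{T-k}\le0.98e^{-0.897\eta^2k}$. Comparison with an integral gives
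$$\sum_t\frac{\mu_t^2}{1-\mu_t}\le\frac{0.98^2}{0.02}+\frac1{0.897\eta^2}\int_0^{0.98}\frac{m\,dm}{1-m}\le48.1+\frac{3.3}{\eta^2}.$$
The second term of (6) is therefore at most $0.55+\frac9{32}(48.1\eta^3+3.3\eta)<1$.

The last claim follows from $\sqrt{nT}-\sqrt{(n-1/2)T}>\frac14\sqrt{T/n}$. □

The additive term arises because the update may leave the spectral norm ball. With more computation it can be removed.

**Theorem 2** *For all $n\ge2$ and $T\ge1$, we have $\mathcal V_n(T)\le\sqrt{(n-1/2)T}$.*

*Proof* If $T<n$, predicting with mean zero gives regret at most $T\le\sqrt{(n-1)T}$. Let $T\ge n$, so that $\eta<1$ and $\omega\eta<\pi/2$. Use $\mu_t=\mu\cos^{T-t}(\omega\eta)$ whatever the value of $\eta$. Replace Steps 4–6 by $m$ substeps of size $\epsilon=\eta/m$. Each substep adds $\epsilon H$, where $H=\tilde y_tx_t^\top$, and then caps all singular values at one.

Within trial $t$, consider the smooth function
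$$Z(W,r)=\|W+rH-R\|_F^2+\mu_t\Big[(\Gamma(W)-\gamma)\cos\omega r+\langle\nabla\Gamma(W),H\rangle\frac{\sin\omega r}\omega\Big],$$
where $r\in[0,\eta]$ is the part of the step still to be taken. We have
$$Z(W_{t-1},\eta)=\Phi_{t-1}+2\eta\,\tilde y_t^\top(z_t-Rx_t)+\eta^2,\qquad Z(W_t,0)=\Phi_t.$$
We claim that a substep increases $Z$ by at most $O(\epsilon^2)$, with a constant independent of $m$.

First consider the addition. Let $\|W\|_2\le1$ and $\psi(\tau)=\Gamma(W+\tau H)-\gamma$. For $0\le\tau\le\epsilon$, inequality (4), applied to $W$, gives
$$\frac d{d\tau}Z(W+\tau H,r-\tau)=\mu_t\frac{\sin\omega(r-\tau)}\omega\big(\psi''(\tau)+\omega^2\psi(\tau)\big)\le3\epsilon.$$

Next consider the capping. The matrix $W+\epsilon H$ is a contraction on $x_t^\perp$, so at most one of its singular values exceeds one. If there is such a value $1+\nu$, write $W+\epsilon H=W'+\nu uv^\top$, where $u,v$ are its singular vectors. Put $\alpha=u^\top Hv$. Then $1+\nu\le1+\epsilon\alpha$, so $\alpha>0$ and $\nu\le\epsilon$.

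At $U\operatorname{diag}(\sigma)V^\top$, the gradient of $\Gamma$ is $U\operatorname{diag}\big(\phi'(\sigma_i)\prod_{j\ne i}\phi(\sigma_j)\big)V^\top$. Since $\phi'(1)=0$ and $\phi''(1)=-2$, for every $r\in[0,\eta]$ we get
$$\frac d{ds}Z(W'+suv^\top,r)\Big|_{s=0}=2(1-u^\top Rv)+2\alpha\Big(r-\mu_t\Gamma(W')\frac{\sin\omega r}\omega\Big)\ge0.$$
All arguments lie in a fixed compact set, so Taylor's theorem gives $Z(W',r)\le Z(W'+\nu uv^\top,r)+O(\epsilon^2)$. This proves the claim.

Thus (5) holds with $e_t=O(1/m)$. By (6) and Lemma 5, the regret is at most $\sqrt{(n-1/2)T}+O(1/m)$, with a constant that depends only on $n$ and $T$. Let $m\to\infty$. □

### 3.3 Lower bounds on the regret

In the strategies below, $y_t=\pm w_t$ with a fair random sign, and $x_t,w_t$ depend only on earlier signs. Then $\mathrm E[y_t^\top\bar z_t]=0$ for every algorithm. Hence $\mathcal V_n(T)\ge\mathrm E[h(S_T)]$, where $S_t=\sum_{q\le t}y_qx_q^\top$. Also $\mathrm E\|S_t\|_F^2=t$, and $h(S_t)$ is at least the sum of the entries of any diagonal form of $S_t$.

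Suppose that $S_t=U\operatorname{diag}(\sigma)V^\top$ with $U,V\in\mathcal{SO}(n)$ and $\sigma_i\ge|\sigma_j|$. The *pair move* $(i,j)$ uses the $i$-th column of $V$ as the instance and $\pm$ the $j$-th column of $U$ as the result. It changes one $2\times2$ block, preserving its determinant and adding one to its squared Frobenius norm. For either sign, we get a diagonal form in which
$$\sigma_i'\pm\sigma_j'=\sqrt{(\sigma_i\pm\sigma_j)^2+1}\tag{7}$$
and the other entries are unchanged.

**Lemma 6** *For integers $2\le k\le n$ and $m\ge0$,*
$$\mathcal V_n(T+(n-k)m)\ge\mathcal V_k(T)+(n-k)\sqrt m.$$

*Proof* Make $m$ pair moves $(i,n)$ for each $i\le n-k$. The diagonal form now has $n-k$ entries $\sqrt m$ followed by $k$ zeros. Play the remaining trials in the zero block. Projecting the learner's means onto this block defines an algorithm in dimension $k$. Use a sequence on which its regret is arbitrarily close to $\mathcal V_k(T)$ or larger. Finally, $h(\operatorname{diag}(\sqrt m\,I,S))\ge(n-k)\sqrt m+h(S)$. □

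In the next two proofs we rescale by a large $N$. Matrices are divided by $\sqrt N$, and $N$ trials make one unit of time.

**Theorem 3** *There are absolute constants $\delta,C>0$ such that $\mathcal V_n(T)\ge\sqrt{(n-1+\delta)T}$ for all $n\ge3$ and $T\ge Cn^2$.*

*Proof* First let $n=3$ and $N=T/2$, so that the game lasts for time 2. Fix a small $\tau>0$. Rounding the phases to whole trials causes errors that vanish as $T\to\infty$.

In the first phase, of length $1/2$, use pair moves $(1,3)$ and $(2,3)$ to reach the diagonal form $(\frac12,\frac12,0)$.

In the second phase, of length $\tau$, play $x=(1,0,1)^\top/\sqrt2$ and $w=(-1,0,1)^\top/\sqrt2$ in the bases of that form. This produces $S=\operatorname{diag}(\frac12,\frac12,0)+\xi wx^\top$, where $\xi$ converges in distribution to a centered Gaussian of variance $\tau$. We have $\|S\|_F^2=\frac12-\frac\xi2+\xi^2$ and $\det S=\xi/8$.

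The third phase uses only pair moves. The final squared norm is therefore $2+g$ and the final determinant is $D$, where
$$g=-\xi/2+\xi^2-\tau,\qquad D=\xi/8.$$
For small $(g,D)$, the equations $2a^2+b^2=2+g$ and $a^2b=D$ have a smooth solution $(a,b)$ near $(1,0)$. Suppose that $|\xi|$ and $\tau$ are below a small absolute constant $\xi_0$. Then the signed singular values of $S$ are near $(\frac12,\frac12,0)$. Make pair moves $(1,3)$ until $\sigma_1\ge a$, which takes time close to $3/4$. Spend the remaining time on pair moves $(2,3)$. The final norm and determinant force the diagonal form to be $(a,a,b)+o(1)$.

Up to terms of third order in $(g,D)$, we have $b=D-gD/2$ and $2a=2+(g-D^2)/2-g^2/16$. So
$$2a+b=2+\frac g2+D-\frac{g^2}{16}-\frac{gD}2-\frac{D^2}2+O(|g|^3+|D|^3).$$
For Gaussian $\xi$,
$$\mathrm Eg=\mathrm ED=0,\qquad \mathrm Eg^2=\frac\tau4+O(\tau^2),\qquad \mathrm E[gD]=-\frac\tau{16},\qquad \mathrm ED^2=\frac\tau{64}.$$
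The event $|\xi|\ge\xi_0$ has probability exponentially small in $1/\tau$, and on it we use $h\ge0$. Consequently
$$\liminf_{T\to\infty}\frac{\mathcal V_3(T)}{\sqrt{T/2}}\ge2+\frac\tau{128}-O(\tau^{3/2}).$$
This exceeds 2 for small $\tau$. So for some $\delta\in(0,\frac12)$ we have $\mathcal V_3(T)\ge\sqrt{(2+2\delta)T}$ for all large $T$.

For general $n$, put $d=n-1+2\delta$ and $m=\lfloor T/d\rfloor$. Then $T-(n-3)m\ge(2+2\delta)m$. If $T\ge Cn^2$ with $C$ large enough, Lemma 6 gives
$$\mathcal V_n(T)\ge d\sqrt m\ge\sqrt{dT-d^2}\ge\sqrt{(n-1+\delta)T}.\qquad\square$$

As the dimension grows, the saving over $\sqrt{nT}$ is governed by a single constant.

**Theorem 4** *Let $c_n=n-\limsup_{T\to\infty}\mathcal V_n(T)^2/T$. Then $1=c_2>c_3\ge c_4\ge\cdots$, and*
$$\frac12\le\lim_{n\to\infty}c_n\le\frac{89}{96}.$$

*Proof* The value of $c_2$ follows from $\mathcal V_2(T)=\sqrt T$ (Kotłowski and Warmuth 2011). Theorems 2 and 3 give $c_n\ge1/2$ and $c_3<1$. If $\mathcal V_n(T)^2/T\to d$ along a subsequence, then Lemma 6 with $m=\lfloor T/d\rfloor$ gives $\mathcal V_{n+1}(T+m)^2/(T+m)\ge d+1-o(1)$. Thus $c_{n+1}\le c_n$.

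For the last bound, fix $\beta\in(0,1)$ and an integer $\tau\ge1$. Put $\epsilon=N^{-1/2}$. Implied constants may depend on $\beta$. Use pair moves to reach the rescaled form $(1,\dots,1,0)$ at time $n-1$. Then continue for time $\tau$ as follows, writing $b=\sigma_n$.

- If $b\in(-\beta,\frac14)$, play the last column of $V$ and $\pm$ the last column of $U$. This changes $b$ by $\pm\epsilon$.
- Otherwise make a pair move $(i,n)$, with $i$ cycling through $1,\dots,n-1$.

The entry $b$ stays within $\epsilon$ of the interval. By (7), a pair move raises $\sigma_i$ by $O(\epsilon^2)$ and changes $b$ by $-\epsilon^2b/(2(\sigma_i^2-b^2))+O(\epsilon^4)$. In particular $1\le\sigma_i\le1+O(\tau/n+\epsilon^2)$ for all $i<n$.

Let $f(b)=(1-b)^2$ and $w(b)=(1-b^2)/|b|$. Define $k$ by
$$\int_{-\beta}^{1/4}(k-f(b))\,db+\sum_{b\in\{-\beta,1/4\}}w(b)(k-f(b))=0.$$
This equation ensures that there is a polynomial $\Lambda$ with $\Lambda''=2(k-f)$ for which $-b\Lambda'(b)/(2(1-b^2))=k-f(b)$ at both endpoints. Under either kind of move, the conditional expected increase of $\Lambda(b)$ is then $\epsilon^2(k-f(b)+O(\epsilon+\tau/n))$.

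Sum over the $\tau N$ trials. Since $\Lambda(b)$ is bounded, there is a deterministic time $\theta\in[n-1,n-1+\tau]$ at which $\mathrm Ef(b)\le k+O(1/\tau+\epsilon+\tau/n)$. At that time,
$$k':=\mathrm E\sum_i(1-\sigma_i)^2\le k+O(1/\tau+\tau^2/n)+o(1)\qquad\text{as }N\to\infty.$$
Ending the game there gives $\mathrm E\sum_i\sigma_i=\frac12(\theta+n-k')\ge\sqrt{(n-k')\theta}$ for large $n$. Hence $c_n\le k+O(1/\tau+\tau^2/n)$. Let $n\to\infty$, then $\tau\to\infty$, and finally $\beta\to1$. In the last limit, $k\to\frac15\big(\frac{485}{192}+\frac{135}{64}\big)=\frac{89}{96}$. □

## 4 Learning rotations in three dimensions

For $n=3$ we can drop the exponential factor from $\Gamma$, and convex duality then gives a better constant.

We use the standard bound for Follow the Regularized Leader (Orabona 2019, Chap. 7). Let $\Omega$ be continuous and 1-strongly convex, with respect to some norm, on a compact convex set $\mathcal K$. Let the gains $G_t$ have dual norm at most one. Then the points $Y_t=\operatorname{argmax}_{Y\in\mathcal K}\{\eta\langle Y,\sum_{q<t}G_q\rangle-\Omega(Y)\}$ have regret at most
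$$\frac{\max_{\mathcal K}\Omega-\min_{\mathcal K}\Omega}\eta+\frac{\eta T}2.\tag{8}$$
We take $\mathcal K$ to be the convex hull of $\mathcal{SO}(3)$ and $G_t=y_tx_t^\top$, and we predict with mean $Y_tx_t$.

To define the regularizer, let $P(W)=\frac12\|W\|_F^2+\frac34\det W$. Let $\mathcal C$ be the set where the Hessian of $P$ is positive definite. This Hessian is affine in $W$, so $\mathcal C$ is open and convex, and it contains $0$. Put
$$\Omega(Y)=\sup_{W\in\mathcal C}\{\langle Y,W\rangle-P(W)\}.$$

**Theorem 5** *With $\eta=\sqrt{20/(9T)}$, this algorithm has regret at most $\sqrt{20T/9}$ on every sequence of $T$ examples in $\mathbb R^3$.*

*Proof* Let $U\operatorname{diag}(a)V^\top$ be a signed SVD of $-\frac34W$. The second derivative of $P$ at $W$ in the direction $UEV^\top$ is
$$\|E\|_F^2-2\sum_{k=1}^3a_k(E_{ii}E_{jj}-E_{ij}E_{ji}),$$
where $i<j$ are the indices other than $k$. Let $M$ be the symmetric matrix with unit diagonal and $M_{ij}=-a_k$. If $M$ is positive definite, then all $|a_k|<1$. It follows that $W\in\mathcal C$ exactly when $M$ is positive definite. So $\mathcal C$ is bounded, and $\Omega$ is finite, convex and continuous.

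We claim that $\nabla P(\mathcal C)$ contains the open convex set $\mathcal G=\{Y:h(-Y)<1\}$. Let $W$ lie on the boundary of $\mathcal C$. Then $M$ is positive semidefinite of rank at most two, so
$$3+2\|a\|^2=\|M\|_F^2\ge(\operatorname{tr}M)^2/2=9/2.$$
Thus $\|a\|^2\ge3/4$. The sum $s=a_1+a_2+a_3$ satisfies $s\ge a_1\ge1/2$. Also $3-2s\ge0$, because this is the sum of the entries of $M$. Since $\nabla P(W)=W+\frac34\operatorname{cof}W$,
$$\tfrac34\langle-\nabla P(W),UV^\top\rangle=s-\frac{s^2-\|a\|^2}2=\frac{1-(s-1)^2+\|a\|^2}2\ge\frac34.$$
So $\nabla P$ maps the boundary of $\mathcal C$ outside $\mathcal G$. By compactness, $\mathcal G\cap\nabla P(\mathcal C)$ is closed in $\mathcal G$. It is open by the inverse function theorem, and it contains $0$. The claim follows because $\mathcal G$ is connected.

At $Y=\nabla P(W)$ with $W\in\mathcal C$, the Hessian of $\Omega$ is the inverse of the Hessian $\mathcal H$ of $P$ at $W$. By (1), $\langle yx^\top,\mathcal H(yx^\top)\rangle=1$ for all unit vectors $x,y$. The Cauchy–Schwarz inequality gives $(y^\top\Delta x)^2\le\langle\Delta,\mathcal H^{-1}\Delta\rangle$ for every matrix $\Delta$. Hence $\Omega$ is 1-strongly convex with respect to the spectral norm on $\mathcal G$, and by continuity on its closure $\{Y:h(-Y)\le1\}$. This closure contains $\mathcal K$, since every rotation of $\mathbb R^3$ has trace at least $-1$. The gains $y_tx_t^\top$ have dual norm one.

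Finally, $\Omega\ge0$ because $0\in\mathcal C$. For a rotation $R$, the matrix $W=\frac23R$ has $a=(\frac12,\frac12,-\frac12)$ and lies in $\mathcal C$. Moreover $\nabla P(\frac23R)=R$, so $\Omega(R)=2-\frac89=\frac{10}9$. By convexity, $\Omega\le\frac{10}9$ on $\mathcal K$. Substituting in (8) completes the proof. □

## 5 Conclusions

We have shown that regret $\sqrt{nT}$ is not optimal in any dimension. For long sequences, a constant fraction of the possible improvement is obtained in $O(n^2)$ time per trial.

The exact constants remain open. We know that $7/9\le c_3<1$ and that $1/2\le\lim_nc_n\le89/96$. It is also open whether the additive term of Theorem 1 can be removed without increasing the running time.

## Appendix 1: Two inequalities for the potential

*Proof of Lemma 4* Denote the left side by $J(A)$. Let $s\ge|b|$ be the signed singular values of $A$, and put
$$D=sb,\qquad F=s^2+b^2,\qquad p=y^\top Ax,\qquad d=y^\top\operatorname{cof}(A)\,x.$$
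By (1), $\Gamma(A+ryx^\top)=(D+dr)e^{1-F/2-pr-r^2/2}$. Therefore
$$J(A)=e^{1-F/2}\big[(\omega^2-1)D+Dp^2-2pd\big].\tag{9}$$

*Case 1: $s\le1$.* The matrix $A-\operatorname{cof}A$ has diagonal form $(s-b,b-s)$, so $|p-d|\le s-b$. With $q=(s-b)^2=F-2D$,
$$Dp^2-2pd=-(2-D)p^2+2p(p-d)\le\frac q{2-D}.$$
Thus
$$J(A)\le e^{1-D-q/2}\Big[(\omega^2-1)D+\frac q{2-D}\Big].\tag{10}$$
We have $q\le(1-D)^2$, because $(1-s)(1+b)\ge0$. Put $\kappa=2-\omega^2\in(0,\frac13)$. For $q\le(1-D)^2$, the bracket in (10) is at most $\frac1{2-D}-\kappa D\le\frac2{2-D}$. On this range, the right side of (10) is therefore nondecreasing in $q$, and
$$J(A)\le f(D):=e^{(1-D^2)/2}\Big(\frac1{2-D}-\kappa D\Big).$$
For $|D|<1$,
$$f'(D)=e^{(1-D^2)/2}(1-D^2)\Big(\frac{1-D}{(1+D)(2-D)^2}-\kappa\Big).$$
The last fraction is decreasing, since its logarithmic derivative is $\frac2{2-D}-\frac2{1-D^2}<0$. At $D=b_*$ it equals $(8\sqrt2-10)/7=\kappa$. So $f$ is maximized at $b_*$. As $1/(2-b_*)=2b_*$, the maximum is $(2-\kappa)\phi(b_*)=\omega^2\gamma$.

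*Case 2: $s>1$.* Let $F_0\ge1$ and $p_0\in[-1,1]$ be the values of $F$ and $p$ for $A/s$. By (9) and Case 1,
$$\begin{aligned}J(A)&=s^2e^{-(s^2-1)F_0/2}J(A/s)+(s^2-1)p_0^2\,\Gamma(A)\\&\le s\phi(s)\,\omega^2\gamma+(s^2-1)\phi(s)\\&\le\omega^2\gamma+(s-1)\big(\omega^2\gamma+(s+1)\phi(s)\big).\end{aligned}$$
The function $(s+1)\phi(s)$ is log-concave for $s>0$. At $s=5/4$ its value is below $2.124$ and its logarithmic derivative is $-1/180$. Hence it is below $2.13$ for all $s\ge1$. Since $\omega^2\gamma<0.84$, the lemma follows. □

*Proof of Lemma 5* Let $\sigma$ be the signed singular values of $W$, and let $\rho=\big(\sum_i(1-\sigma_i)^2\big)^{1/2}$. By (3), $\|W-R\|_F\ge\rho$. If $\rho>2$, the lemma follows from $\Gamma\ge-1$. For $\rho\le2$ we claim that $\Gamma(W)\ge\phi(1-\rho)$.

If $\rho<1$, use the series
$$-\ln\phi(1-u)=u^2+\sum_{k\ge3}\frac{u^k}k\qquad(|u|<1)$$
together with $\sum_i(1-\sigma_i)^k\le\rho^k$ for $k\ge2$. If $1\le\rho\le2$, then $\phi(1-\rho)\le0$, so we may assume $\Gamma(W)<0$. Then $1-\rho\le\sigma_n<0$, and $\Gamma(W)\ge\phi(\sigma_n)\ge\phi(1-\rho)$. This proves the claim.

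It remains to show that $g(b)=(1-b)^2+\mu(\phi(b)-\gamma)$ is at least $1/2$ on $[-1,1]$. We have
$$g'(b)=(1-b)\big[\mu(1+b)e^{(1-b^2)/2}-2\big].$$
The bracket vanishes at $b_*$. It increases up to $(\sqrt5-1)/2>b_*$ and decreases afterwards. So the minimum of $g$ is at $b_*$ or at $1$. Now $g(b_*)=1/2$ and $g(1)=\mu(1-\gamma)>0.52$. □

## Appendix 2: Implementing a trial in quadratic time

We maintain $W$ and a factorization $W=QB$, where $Q$ is a rotation and $B$ is upper triangular. Givens rotations update this factorization in $O(n^2)$ time after a rank-one change (Golub and Van Loan 2013, Sect. 6.5). Steps 5 and 6 make at most three such changes.

Step 1 needs $\det W=\prod_kB_{kk}$ and $\operatorname{cof}(W)x=Q\operatorname{cof}(B)x$. Let $B_k$ be the leading $k\times k$ block of $B$, and let $w_k=\operatorname{cof}(B_k)x_{1:k}$. Then $w_1=x_1$ and
$$w_k=\begin{pmatrix}B_{kk}\,w_{k-1}\\ \det(B_{k-1})\,x_k-B_{1:k-1,k}^\top\,w_{k-1}\end{pmatrix}.$$
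For invertible $B$ this is forward substitution, and by continuity it also holds for singular $B$. It takes $O(n^2)$ time.

For Step 4, given $W$ and unit vectors $x,y$, let $\mathcal Y$ be any plane containing $y$ and $Wx$. Let $\Pi$ be the orthogonal projection onto $\mathcal Y$. The matrix $M=(I-\Pi)W+yx^\top$ has rank at most $n-1$, so $Mv=0$ for some $v\ne0$. The two summands of $Mv$ are orthogonal, so both vanish. Thus $Wv\in\mathcal Y$ and $v\perp x$, and $\mathcal X=\operatorname{span}(x,v)$ is the required plane.

A factorization of $M$ is obtained from that of $W$ by three rank-one updates. Back substitution from the first zero diagonal entry of its triangular factor then gives $v$ in $O(n^2)$ time.
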